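# Loss Barriers on the Way to Deep Neural Collapse in $L^2$-Regularized ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zangrando et al. showed that, under constraints on the singular values and ranks of the features, an interpolating network can reach deep neural collapse (DNC1) without increasing its representation cost. We ask how far the cost must rise when nothing is constrained. We treat ReLU networks with $L$ layers, $N$ samples and weight decay on the weight matrices, and prove three results. First, at width $3N$ and on any dataset, every interpolating network can be deformed into a collapsed, nearly optimal one while its cost grows by a factor of at most $N^{O(1/L)}$. Second, for any convex loss, the mountain-pass level between any two networks is determined up to the same factor by a function of one real variable, and the order of this factor is optimal. Third, the barrier to collapse is not zero. Even with free features and two classes, there are exponentially many non-collapsed local minima at every width, with collapse starting at a prescribed layer. For these minima and fixed $N$, the cost is of order $L$ and the barrier to collapse is of order one.

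## 1 Introduction

Trained classifiers tend to map all samples of a class to a single feature vector (Papyan et al., 2020). This loss of within-class variability, called DNC1 when it occurs in intermediate layers, has been observed to spread backwards from the output (Hui et al., 2022; Rangamani et al., 2023).

For the last layer, the unconstrained features model explains it well: its local minima are global and collapsed (Zhu et al., 2021; Zhou et al., 2022). For deep nonlinear versions of the model, the theory mostly concerns global minima. Deep collapse is optimal for two classes (Súkeník et al., 2023). For many classes, solutions of lower rank are better, although within-class collapse remains optimal in the last layer (Súkeník et al., 2024; see also Garrod and Keating, 2024).

Zangrando et al. (2024, Theorem 4.4) went from optimality to reachability. They consider bias-free networks with analytic activations, and constrain the singular values and ranks of the features. From almost every interpolating point they construct a path to a DNC1 minimizer along which the representation cost essentially decreases. Training imposes no such constraints, which raises the question of this paper:

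> *How high must the cost rise on the way from an interpolating network to a collapsed one?*

Results on mode connectivity do not settle this. Without regularization, sublevel sets of wide networks are connected (Nguyen, 2019), and dropout-stable solutions are joined by low-loss paths (Kuditipudi et al., 2019). These results do not control the weight decay term. With regularization, connectivity is known exactly or asymptotically for two-layer and parallel architectures (Freeman and Bruna, 2017; Haeffele and Vidal, 2017; Kim et al., 2025; Baturin, 2026).

For a deep fully connected network, the obvious path runs the old and the new network side by side. This can double the cost, which is of order $L$ (Jacot, 2023). A barrier of that order is plausible. Deep linear networks have local minima of different ranks (Wang and Jacot, 2024), and samples carried by a rank-one channel cannot change their order on the line without colliding.

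### 1.1 Main Contributions

We work with ReLU networks whose biases are not penalized.

- In Section 3.1 we join any two networks with the same outputs on the data, raising the cost by a factor of at most $(2N)^{28/L}$ (Theorem 3.1). This makes DNC1 reachable from every interpolating network (Corollary 3.2). The data are arbitrary.
- In Section 3.2 we determine the mountain-pass level between **any** two networks, for any convex loss, up to a factor $(2N)^{44/L}$ (Theorem 3.3). The resulting relative error $O(\log N/L)$ is optimal (Proposition 4.4).
- In Section 4 we show that the barrier is positive in the case most favourable to collapse, namely free features and two classes (Theorem 4.1). No width removes it.

To our knowledge, these are the first bounds for deep fully connected networks with weight decay in which the relative barrier vanishes with depth. We also know of no earlier construction of local minima of a deep unconstrained features model that violate DNC1 at every width.

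Several ingredients come from earlier work. Networks made of an encoder, a rank-one channel and a decoder appear in Jacot (2023). Spreading a factor over all layers is used by Timor et al. (2023). Pruning a layer in order to copy into the freed neurons is the method of Kuditipudi et al. (2019). The new step is to move the encoder through the network one layer at a time, so that only its own price is ever paid. This resembles the Landau–Peierls argument for domain walls in one dimension.

Section 2 fixes notation, Sections 3 and 4 state the results with proof sketches, and the appendices contain the complete proofs.

## 2 Setting and Preliminaries

Let $X=[x_1,\dots,x_N]\in\mathbb R^{d\times N}$ and $Y=[y_1,\dots,y_N]\in\mathbb R^{c\times N}$, with $N\ge2$. For $\sigma(t)=\max\{t,0\}$ and $\Theta=(W_l,b_l)_{l=1}^L$, set
$$z_i^0=x_i,\qquad z_i^l=\sigma(W_lz_i^{l-1}+b_l)\quad(1\le l<L),\qquad f_i=W_Lz_i^{L-1}+b_L .$$
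We write $F(\Theta)=[f_1,\dots,f_N]$, and say that $\Theta$ *interpolates* if $F(\Theta)=Y$. Norms are Euclidean or Frobenius. The *cost* and two related quantities are
$$R(\Theta)=\sum_{l=1}^L\|W_l\|^2,\qquad P(\Theta)=\prod_{l=1}^L\|W_l\|,\qquad \rho(\Theta)=\big(R(\Theta)/L\big)^{L/2}.$$
Let $\operatorname{Lip}(F)$ be the least $r\in[0,\infty]$ such that $\|f_i-f_j\|\le r\|x_i-x_j\|$ for all $i,j$. Since $\sigma$ is 1-Lipschitz, the AM–GM inequality gives
$$\operatorname{Lip}(F(\Theta))\le P(\Theta)\le\rho(\Theta).\tag{1}$$

The training objective is
$$\mathcal L_\lambda(\Theta)=\mathcal E(F(\Theta))+\lambda R(\Theta),\qquad\lambda>0,$$
where $\mathcal E:\mathbb R^{c\times N}\to[0,\infty]$ is convex. This covers the square loss and cross-entropy. Taking $\lambda=1$, with $\mathcal E(Y)=0$ and $\mathcal E=\infty$ elsewhere, gives the *representation cost*.

**Definition 2.1 (DNC1).** A network satisfies DNC1 at layer $l$ if $z_i^l=z_j^l$ whenever $y_i=y_j$. Equivalently, the cluster variation of the partition into classes vanishes at that layer.

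**Definition 2.2 (Mountain-pass level).** We set
$$\mathcal M(\Theta_0,\Theta_1)=\inf_\gamma\ \sup_{t\in[0,1]}\mathcal L_\lambda(\gamma(t)),$$
where $\gamma$ ranges over continuous paths in parameter space from $\Theta_0$ to $\Theta_1$.

*Rescaling* by $\alpha_1,\dots,\alpha_L>0$ means replacing $W_l$ by $\alpha_lW_l$ and $b_l$ by $\alpha_1\cdots\alpha_l\,b_l$. It multiplies $z^l$ by $\alpha_1\cdots\alpha_l$ and $F$ by $\alpha_1\cdots\alpha_L$. When $P>0$, the choice $\alpha_l=P^{1/L}/\|W_l\|$ preserves $F$ and gives $R=LP^{2/L}$. We call this *balancing*.

## 3 Depth Lowers the Barriers

In this section $L\ge3$ and every hidden layer has at least $3N$ neurons. We have not optimized the numerical constants.

### 3.1 Reachability of Deep Neural Collapse

**Theorem 3.1 (Networks with equal outputs are joined at almost equal cost).** If $F(\Theta_0)=F(\Theta_1)$, there is a continuous path from $\Theta_0$ to $\Theta_1$ along which $F$ is constant and
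$$R\le(2N)^{28/L}\max\{R(\Theta_0),R(\Theta_1)\}.$$

*Proof (sketch).* Rescale so that every matrix has norm at most one. The outputs are then a 1-Lipschitz function of the features of every layer.

Encode the outputs by one real number per sample. A single hidden layer can compute this code from the features of any layer, with norms polynomial in $N$. After it, the code is carried by one neuron with unit weights and decoded in the last hidden layer.

Insert the encoder near the output and move it towards the input. Each move involves three matrices, and each discarded layer is replaced by a unit weight. Thus the product of the norms stays polynomial in $N$, regardless of $L$. Spreading this product over the $L$ layers gives the factor. Both networks arrive at the same point. See Appendix B.2. $\square$

Behind the moving encoder, the features depend only on the output. For an interpolating network, the path is therefore a front of collapse that travels backwards through the layers.

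**Corollary 3.2 (DNC1 is reachable from every interpolating network).** Suppose $0<\operatorname{Lip}(Y)<\infty$. There is an interpolating network $\Theta^\circ$ such that:

1. $\Theta^\circ$ satisfies DNC1 at layers $2,\dots,L-1$, and $W_1,\dots,W_{L-1}$ have rank one;
2. $R(\Theta^\circ)\le(2N)^{16/L}R(\Theta)$ for every interpolating $\Theta$;
3. every interpolating $\Theta$ is joined to $\Theta^\circ$ by interpolating networks with $R\le(2N)^{44/L}R(\Theta)$.

### 3.2 A One-Dimensional Description of All Barriers

Define the *profile*
$$h(r)=\inf\{\mathcal E(F):\operatorname{Lip}(F)\le r\}+\lambda Lr^{2/L},\qquad r\ge0 .$$
Each value of $h$ is given by a convex problem in which no network appears.

**Theorem 3.3 (The profile determines the mountain passes).** Let $\Theta_0,\Theta_1$ be any two networks, ordered so that $\rho(\Theta_0)\le\rho(\Theta_1)$, and put
$$\mathcal H=\max\Big\{\mathcal L_\lambda(\Theta_0),\ \mathcal L_\lambda(\Theta_1),\ \sup_{\rho(\Theta_0)\le r\le\rho(\Theta_1)}h(r)\Big\}.$$
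Then
$$\mathcal H\le\mathcal M(\Theta_0,\Theta_1)\le(2N)^{44/L}\,\mathcal H .$$

*Proof (sketch).* By (1), $\mathcal L_\lambda\ge h\circ\rho$, and every path takes all intermediate values of $\rho$. For the upper bound, choose nearly optimal outputs at geometrically spaced values of $r$. Consecutive outputs are interpolated linearly by a network whose channel encodes both. Theorem 3.1 joins these pieces. See Appendix B.4. $\square$

Thus, for $L\gg\log N$, every substantial barrier comes from having to change the overall size of the weights. The barrier around the constant network is of this kind.

Suppose that $Y$ minimizes $\mathcal E$, so that $h$ is increasing on $[\operatorname{Lip}(Y),\infty)$. Then $\mathcal H=\max_j\mathcal L_\lambda(\Theta_j)$ for any two networks with $R\ge L\operatorname{Lip}(Y)^{2/L}$, whether or not they fit the data.

**Remark 3.4 (Leaky ReLU).** These results also hold for $\sigma(t)=\max\{t,at\}$ with $0<a<1$, with $2N$ replaced by $C_aN$. Only Lemma A.2 needs a change, which is given after its proof.

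## 4 Free Features: Local Minima Without Collapse

Let $N=4n$ and $X=I_N$. The pre-activations of the first layer are then free variables with a quadratic penalty, so this is a deep unconstrained features model. There are two classes $\mathcal C_1,\mathcal C_2$ of size $2n$, with labels $e_1,e_2\in\mathbb R^2$. We assume only that $L\ge4$ and that the hidden widths are at least two.

Choose $S\subset\mathcal C_1$ with $|S|=n$ and a layer $m$ with $3\le m\le L-1$. Put $t_i=1$ on $S$, $t_i=-1$ on $\mathcal C_1\setminus S$, and $t_i=0$ on $\mathcal C_2$. Consider the network in which:

- each hidden layer $l<m$ has one active neuron, with value $t_i+1$;
- layer $m$ has two, with values $\sigma(t_i)$ and $\sigma(-t_i)$;
- each later hidden layer has one, with value $|t_i|$;
- the output is $e_2+|t_i|(e_1-e_2)$.

Let $\Theta_{S,m}$ be its balanced version. Before layer $m$, the two classes of this network have the same mean, so all variability is within the classes.

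**Theorem 4.1 (Collapse can be pinned at any layer).** Put $R_*=L(4N)^{1/L}$.

1. The minimum of $R$ over interpolating networks is $L(N/2)^{1/L}$. Every minimizer satisfies DNC1 at all hidden layers.
2. $\Theta_{S,m}$ is a local minimizer of $R$ over interpolating networks, with value $R_*$. It satisfies DNC1 at a hidden layer $l$ if and only if $l>m$.
3. Consider a path of interpolating networks starting at $\Theta_{S,m}$. If it reaches a network with $R<R_*$, or one satisfying DNC1 at a layer $l<m$, then it contains a point with
$$R\ge\Big(1+\frac1{3N}\Big)^{1/L}R_* .$$
The same bound holds on every interpolating path between two of the networks $\Theta_{S,m}$ with different $m$ or different splits $\{S,\mathcal C_1\setminus S\}$.

Hence there are at least $\frac12(L-3)\binom{N/2}{N/4}$ separate non-collapsed valleys, at every width.

*Proof (sketch).* Take one sample from each half of $\mathcal C_1$ and one from $\mathcal C_2$. In $\Theta_{S,m}$ their features are collinear before layer $m$, with the third in the middle. To collapse an earlier layer, the angle at the third sample must pass through $120^\circ$. We show that folding three points at an angle of at least $120^\circ$ has a fixed price, and that a triangle with angle exactly $120^\circ$ incurs a further loss. Both estimates add up over neurons, so they do not depend on the width. See Appendix C. $\square$

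**Corollary 4.2 (Height of the barrier to collapse).** Suppose the widths are at least $3N$ and $L\ge28\log(2N)$. For the representation cost and any global minimizer $\Theta^*$,
$$\frac1{4N}\le\mathcal M(\Theta_{S,m},\Theta^*)-R_*\le52\log(2N).$$

Both bounds are independent of depth and width, whereas $R_*>L$. The case $N=4$, with samples repeated, also shows that for no $N\ge4$ can the factor in Theorem 3.1 be lowered below $(13/12)^{1/L}$.

**Corollary 4.3 (Square loss).** Let $\mathcal E(F)=\|F-Y\|^2/N$ and $0<\lambda\le1/(49N^3R_*)$. For every $S$ and $m$, $\mathcal L_\lambda$ has a non-global local minimizer that violates DNC1 at all layers $1\le l<m$.

The same data show that the error term of Theorem 3.3 has the right order in both $N$ and $L$.

**Proposition 4.4 (Optimality of the factor).** If $L\ge5\log N$, there are a convex loss, a value of $\lambda$ and two networks with
$$\mathcal M\ge\Big(1+\frac{\log(N/2)}{5L}\Big)\mathcal H .$$

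**Remark 4.5 (Penalized biases).** Replacing $X$ by $\eta I_N$ multiplies all costs in Theorem 4.1 by $\eta^{-2/L}$. It multiplies the bias $b_l$ of $\Theta_{S,m}$ by $\eta^{1-l/L}$. As $\eta\to0$, the barrier diverges while the biases stay bounded. So for small $\eta$, a positive barrier to collapse remains when $\sum_l\|b_l\|^2$ is added to the cost.

## 5 Conclusions

Without constraints on the features, there are barriers on the way to deep neural collapse, and width does not remove them. Depth makes them small relative to the cost: up to a factor $1+O(\log N/L)$, all mountain passes can be read from a one-dimensional profile.

Our results concern the landscape, not the trajectory of any algorithm. They complement those of Zangrando et al. (2024), whose bias-free analytic setting they do not cover. We have not proved the upper bounds for penalized or absent biases, or for smooth activations. For interpolating networks, we determine the order in $L$ of the worst barrier but not its dependence on $N$.

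## A Useful Definitions and Results

A *list* is an $N$-tuple of vectors. A *block* from a list $u$ to a list $v$ is a representation $v_i=A\sigma(Vu_i+b)+b'$. A *segment* is defined in the same way, with two hidden layers and three matrices. A layer is *supported* on a set of neurons if all other neurons have zero incoming weights, bias and outgoing weights.

**Lemma A.1 (Projection onto a line).** For every list $u$ there is a unit vector $w$ with $\|u_i-u_j\|\le N^3|\langle w,u_i-u_j\rangle|$ for all $i,j$.

*Proof.* We may assume that the $u_i$ are not all equal. Let $\xi$ be standard Gaussian in the span of their differences. For $u_i\ne u_j$, the event $|\langle\xi,u_i-u_j\rangle|<N^{-2}\|u_i-u_j\|$ has probability less than $N^{-2}$. There are fewer than $N^2/2$ pairs. By Markov's inequality, $\|\xi\|>N$ has probability at most $1/N\le1/2$. Choose $\xi$ avoiding all these events and put $w=\xi/\|\xi\|$. $\square$

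**Lemma A.2 (Interpolation by one layer).** Suppose $\|w\|=1$ and $\|v_i-v_j\|\le N^3|\langle w,u_i-u_j\rangle|$ for all $i,j$. Then there is a block from $u$ to $v$ with $N$ neurons and
$$\operatorname{rank}V\le1,\qquad\|V\|\le N^{1/2},\qquad\|A\|\le2N^{7/2}.$$

*Proof.* Let $\tau_1<\dots<\tau_k$ be the distinct values of $\langle w,u_i\rangle$. By hypothesis, $v_i$ is a function of $\langle w,u_i\rangle$. Its piecewise linear interpolant has slopes $\beta_1,\dots,\beta_{k-1}$ of norm at most $N^3$. With $\beta_0=0$, the interpolant on $[\tau_1,\tau_k]$ equals a constant plus
$$\sum_{s<k}(\beta_s-\beta_{s-1})\,\sigma(t-\tau_s).$$
Give $V$ the rows $w^\top$, give $A$ the columns $\beta_s-\beta_{s-1}$, and pad with zero neurons. $\square$

For the leaky ReLU of Remark 3.4 and $t\ge\tau_1$, use
$$\max\{t-\tau_s,0\}=\frac{\sigma(t-\tau_s)-a\,\sigma(t-\tau_1)+a(\tau_s-\tau_1)}{1-a}.$$
The extra coefficients of $\sigma(t-\tau_1)$ telescope, so the bound on $\|A\|$ changes by a factor depending only on $a$.

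**Lemma A.3 (Pruning).** Let a block from $u$ to $v$ satisfy $\|V\|\le B$ and $\|A\|\le B'$, with $B>0$. It is joined to a block supported on at most $N$ neurons by a path of blocks from $u$ to $v$ with $\|V\|\le2\sqrt N B$ and $\|A\|\le2\sqrt N B'$. Along the path, rows of $V$ are only multiplied by scalars.

*Proof.* Let $w_r$ be the rows of $V$ and $a_r$ the columns of $A$. A neuron with $w_r=0$ is constant. Shrink its column $a_r$ to zero while compensating in $b'$.

For each remaining neuron, put
$$\phi_r=\big(\sigma(\langle w_r,u_i\rangle+b_r)\big)_{i=1}^N\big/\|w_r\|\in\mathbb R^N.$$
Among these vectors, choose a basis $(\phi_s)_{s\in I}$ of their span with maximal volume, as in Auerbach's lemma. Then $|I|\le N$, and Cramer's rule gives $\phi_r=\sum_{s\in I}\mu_{rs}\phi_s$ with $|\mu_{rs}|\le1$.

For $s\in I$, scale $(w_s,b_s)$ up and $a_s$ down by the same factor until $\|w_s\|=B$. During this step $\|V\|^2\le(N+1)B^2$, and $\|A\|$ does not increase.

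Next, move $A$ linearly to the matrix whose columns vanish outside $I$ and equal
$$a_s+B^{-1}\sum_{r\notin I,\ w_r\ne0}\mu_{rs}\|w_r\|\,a_r\qquad(s\in I).$$
Both endpoints produce $v$, hence so does every intermediate matrix. By Cauchy–Schwarz, each added vector has norm at most $B'$. Thus $\|A\|\le(1+\sqrt N)B'$.

Finally, shrink the incoming weights and biases outside $I$ to zero. $\square$

**Lemma A.4 (Exchange of segments).** Consider two segments from $u$ to $v$ with the same hidden widths, both at least $3N$. Suppose that in each of them the three matrices have norms at most $B_1,B_2,B_3>0$, respectively. Then they are joined by segments from $u$ to $v$ whose matrices have norms at most
$$4\sqrt N B_1,\qquad 8NB_2,\qquad 2\sqrt N B_3 .$$

*Proof.* In each segment, apply Lemma A.3 to the first hidden layer and then to the second. The second application preserves the zero columns of the middle matrix. Both hidden layers are now supported on at most $N$ neurons. The norms have stayed below $2\sqrt NB_1$, $4NB_2$ and $2\sqrt NB_3$.

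Two pruned segments whose supports are disjoint in both layers are joined in three linear steps.

1. Grow the hidden weights and biases of the second, keeping its output weights zero.
2. Interpolate between the two output matrices and output biases.
3. Shrink the hidden weights and biases of the first to zero.

There are no connections between the two supports, so the output remains $v$. The first two norm bounds at most double and the third is unchanged.

In general, each hidden layer has $N$ neurons outside both supports. Place a copy of the first pruned segment there and pass through this copy. $\square$

## B Proofs of the Results of Section 3

Put $Q(\Theta)=\prod_l\max\{1,\|W_l\|\}$. For $r>0$, let $\mathcal N_r(\Theta)$ be the rescaling of $\Theta$ by
$$\alpha_l=\frac{(rQ(\Theta))^{1/L}}{\max\{1,\|W_l\|\}}.$$
The map $\mathcal N_r$ is continuous. Since $\prod_l\alpha_l=r$ and each rescaled matrix has norm at most $(rQ)^{1/L}$,
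$$F(\mathcal N_r\Theta)=rF(\Theta),\qquad\rho(\mathcal N_r\Theta)\le rQ(\Theta).\tag{2}$$

### B.1 Moving the Front of Collapse

**Lemma B.1 (The sweep).** For every $F$ with $\operatorname{Lip}(F)\le1$ there is a network $T(F)$ with outputs $F$ and the following properties.

1. $Q(T(F))\le4N^8$, and its matrices $W_1,\dots,W_{L-1}$ have rank at most one.
2. At layers $2,\dots,L-1$, the feature of sample $i$ depends only on $f_i$.
3. Every $\Theta$ with outputs $F$ and $\max_l\|W_l\|\le1$ is joined to $T(F)$ by networks with outputs $F$ and $Q\le(2N)^{14}$.

*Proof.* **The code.** Apply Lemma A.1 to $(f_i)$, and put $s_i=\langle w,f_i\rangle+s_0$, with $s_0$ chosen so that all $s_i\ge0$. Then
$$|s_i-s_j|\le\|f_i-f_j\|\le N^3|s_i-s_j| .$$
Lemma A.2 gives a block from $s$ to $f$. We call it the decoder and denote its matrices by $V_D,A_D$.

Let $\Theta$ be as in item 3, with features $z^l$. For $1\le k\le L-2$,
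$$|s_i-s_j|\le\|f_i-f_j\|\le\|z_i^{k-1}-z_j^{k-1}\|.$$
Lemmas A.1 and A.2 therefore give a block from $z^{k-1}$ to $s$. We call it the $k$-th encoder and denote its matrices by $V_k,A_k$. The first encoder needs only $\operatorname{Lip}(F)\le1$. We choose it, the code and the decoder as functions of $X$ and $F$ alone.

**The networks $T_k$.** Let $T_k$ agree with $\Theta$ in the layers $l<k$. Its hidden layer $k$ is the $k$-th encoder. Each hidden layer $k<l\le L-2$ has one active neuron with value $s_i$. Its hidden layer $L-1$ is the decoder. All unused parameters are zero. Up to padding, its matrices from layer $k$ onwards are
$$V_k,\ A_k,\ 1,\dots,1,\ V_D,\ A_D\quad(k\le L-3),\qquad\qquad V_k,\ V_DA_k,\ A_D\quad(k=L-2).$$
Each $T_k$ has outputs $F$. Set $T(F)=T_1$. Item 2 holds by construction. Item 1 follows because the $V$'s have rank at most one, $A_1$ is a single row, and $Q(T_1)\le(N^{1/2}\cdot2N^{7/2})^2$.

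**From $\Theta$ to $T_{L-2}$.** These networks differ only in the segment with hidden layers $L-2$ and $L-1$. In both, this segment maps $z^{L-3}$ to $f$. Lemma A.4 applies with $(B_1,B_2,B_3)=(N^{1/2},2N^4,2N^{7/2})$. All other matrices have norm at most one, so along the path
$$Q\le64N^2B_1B_2B_3=256N^{10}.$$

**From $T_{k+1}$ to $T_k$, for $k=L-3,\dots,1$.** These networks differ only in the segment with hidden layers $k$ and $k+1$. Its input is $z^{k-1}$ in both. Its output, the pre-activation of layer $k+2$, is also the same in both: it is the code if $k+2\le L-2$, and the pre-activation of the decoder otherwise.

If $k+2\le L-2$, Lemma A.4 applies with $(B_1,B_2,B_3)=(N^{1/2},2N^{7/2},2N^{7/2})$. Outside the segment, only $V_D$ and $A_D$ can have norm above one.

If $k+2=L-1$, it applies with $(N^{1/2},2N^{7/2},2N^4)$. Outside the segment, only $A_D$ can have norm above one.

In either case, along the path,
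$$Q\le64N^2\cdot8N^{23/2}\le(2N)^{14}.$$
Each move ends exactly at $T_k$, so the bounds do not accumulate. Concatenating the moves proves item 3. $\square$

### B.2 Proof of Theorem 3.1

Let $F$ be the common output and $r=\max_j\rho(\Theta_j)$. If $r=0$, all weights vanish and it suffices to interpolate the biases. Assume $r>0$.

We first join each $\Theta_j$, with constant outputs and $\rho\le r$, to a network whose matrices all have norm at most $r^{1/L}$.

- If $P>0$, rescale by $\alpha_l(t)=(P^{1/L}/\|W_l\|)^t$ for $t\in[0,1]$. The cost is convex in $t$ and $R(1)=LP^{2/L}\le R(0)$. The final norms are $P^{1/L}\le r^{1/L}$.
- If $P=0$, some $W_l$ vanishes and the network is constant. Shrink all weights linearly to zero, adjusting $b_L$ to preserve that constant.

Rescaling the resulting network by $\alpha_l=r^{-1/L}$ gives a network $\hat\Theta_j$ with outputs $F/r$ and all norms at most one. Since $Q(\hat\Theta_j)=1$, the map $\mathcal N_r$ undoes this rescaling.

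Lemma B.1 joins both $\hat\Theta_0$ and $\hat\Theta_1$ to $T(F/r)$. Apply $\mathcal N_r$ to these two paths. By (2), the outputs are $F$ and $\rho\le(2N)^{14}r$ throughout. As $R=L\rho^{2/L}$, this is the claimed bound. $\square$

### B.3 Proof of Corollary 3.2

Let $r=\operatorname{Lip}(Y)$ and $\Theta^\circ=\mathcal N_r(T(Y/r))$. Item 1 follows from Lemma B.1, and no matrix vanishes because $Y$ is not constant. By (1) and (2), every interpolating $\Theta$ satisfies
$$\rho(\Theta^\circ)\le4N^8r\le(2N)^8\rho(\Theta).$$
This gives item 2. Theorem 3.1 then gives item 3. $\square$

### B.4 Proof of Theorem 3.3

**Lower bound.** By (1), $\mathcal L_\lambda(\Theta)\ge h(\rho(\Theta))$. Along any path, the continuous function $\rho$ takes every value between $\rho(\Theta_0)$ and $\rho(\Theta_1)$. Hence $\mathcal M\ge\mathcal H$.

**Moving the outputs.** Suppose $\operatorname{Lip}(F),\operatorname{Lip}(F')\le r$, with $r>0$. Stack $F$ on top of $F'$ and divide by $2r$. The result has Lipschitz constant at most one, so Lemma B.1 supplies a network for it with $Q\le4N^8$. The required widths do not depend on the output dimension.

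Compose its last layer with $[(1-t)I_c,\ tI_c]$, which has operator norm at most one, and apply $\mathcal N_{2r}$. This gives a continuous path with
$$\text{outputs }(1-t)F+tF'\qquad\text{and}\qquad\rho\le8N^8r.\tag{3}$$

**Upper bound.** Assume $\mathcal H<\infty$. If an endpoint has $\rho=0$, move $W_1$ slightly away from zero. This preserves the outputs. It raises $\mathcal L_\lambda$ and $\mathcal H$ by arbitrarily small amounts, because $h(r)\le h(0)+\lambda Lr^{2/L}$. We may thus assume $\rho(\Theta_0)>0$.

Fix $\varepsilon>0$ and choose
$$\rho(\Theta_0)=r_0\le r_1\le\dots\le r_k=\rho(\Theta_1),\qquad k\ge1,\qquad r_{j+1}\le2r_j .$$
Set $F_0=F(\Theta_0)$ and $F_k=F(\Theta_1)$. For $0<j<k$, let $F_j$ attain the infimum defining $h(r_j)$ up to $\varepsilon$. Then, for every $j$,
$$\operatorname{Lip}(F_j)\le r_j,\qquad\mathcal E(F_j)+\lambda Lr_j^{2/L}\le\mathcal H+\varepsilon.\tag{4}$$

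Use (3), with $r=r_{j+1}$, to pass from $F_j$ to $F_{j+1}$. Along this piece, convexity gives $\mathcal E\le\max\{\mathcal E(F_j),\mathcal E(F_{j+1})\}$. Moreover $\rho\le16N^8r_j\le16N^8r_{j+1}$. By (4),
$$\mathcal L_\lambda\le(16N^8)^{2/L}(\mathcal H+\varepsilon).$$

It remains to join consecutive pieces, and to attach $\Theta_0$ and $\Theta_1$. At the $j$-th junction, both networks have outputs $F_j$ and $\rho\le16N^8r_j$. Theorem 3.1 joins them with constant outputs and
$$\rho\le(2N)^{14}\cdot16N^8r_j\le(2N)^{22}r_j .$$
By (4), $\mathcal L_\lambda\le(2N)^{44/L}(\mathcal H+\varepsilon)$ on the whole path. Let $\varepsilon\to0$. $\square$

## C Proofs of the Results of Section 4

Here $X=I_N$. With $\zeta=\sigma(b_1)$ we have $\|z_i^1-\zeta\|\le\|W_1x_i\|$, and therefore
$$\frac1{2N}\sum_{i,j}\|z_i^1-z_j^1\|^2\le\sum_i\|z_i^1-\zeta\|^2\le\|W_1\|^2.\tag{5}$$

Define
$$g_i=\langle f_i,e_1-e_2\rangle/\sqrt2,\qquad\Delta(\Theta)=\min_{i\in\mathcal C_1,\ o\in\mathcal C_2}(g_i-g_o).$$
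Interpolating networks have $\Delta=\sqrt2$. We consider only networks with $\Delta>0$.

A *triple* is an element $(i,j,o)$ of $S\times(\mathcal C_1\setminus S)\times\mathcal C_2$. For a triple and a hidden layer $l$, put
$$p^l=z_i^l-z_o^l,\qquad q^l=z_j^l-z_o^l,\qquad G_l=\|p^l\|\,\|q^l\|,\qquad\omega_l=-\frac{\langle p^l,q^l\rangle}{G_l}.$$
Since $\Delta>0$, we have $G_l>0$, so $\omega_l$ depends continuously on $\Theta$. The condition $\omega_l\ge1/2$ says that the angle at $z_o^l$ is at least $120^\circ$.

### C.1 Estimates for Three Samples

**Lemma C.1 (Obtuse triples).** Suppose that $\omega_k\ge1/2$ for a triple and some $1\le k\le L-2$. Then
$$4\Delta^2\le G_k\prod_{l>k}\|W_l\|^2,\tag{6}$$
$$G_{k+1}\le\theta_{k+1}\|W_{k+1}\|^2G_k,\qquad\text{where}\quad\theta_{k+1}=\min\Big\{\frac{1+\omega_k}2,\ \frac1{2-\omega_{k+1}}\Big\}\le1.\tag{7}$$

*Proof.* Consider the norm
$$\nu(u,v)=\max\{|u|,|v|,|u+v|\}$$
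on $\mathbb R^2$. It is a three-point analogue of the variation norm of Savarese et al. (2019), and it has two properties.

(a) For $\alpha,\beta\in[0,1]$, $\nu(\alpha u,\beta v)\le\nu(u,v)$. Indeed, the left side is convex in $(\alpha,\beta)$, and the inequality holds at the four corners.

(b) $\nu(u,v)^2\ge u^2+uv+v^2$. Indeed, the largest of $|u|,|v|,|u+v|$ is the sum of the other two, so its square is at least half the sum of the three squares.

Let $a=\|p^k\|$, $b=\|q^k\|$, $\hat p=p^k/a$ and $\hat q=q^k/b$. For each neuron $r$ of a layer $l>k$, put $\nu_r^l=\nu(p_r^l/a,\ q_r^l/b)$. At the output layer, use $p^L=f_i-f_o$ and $q^L=f_j-f_o$.

The activation multiplies each difference of pre-activations by a number in $[0,1]$. By (a), it does not increase $\nu$.

Since $\|\hat p+\hat q\|^2=2-2\omega_k\le1$, every row $w$ of $W_{k+1}$ satisfies $\nu(\langle w,\hat p\rangle,\langle w,\hat q\rangle)\le\|w\|$. Hence the vector $\nu^{k+1}=(\nu^{k+1}_r)_r$ satisfies
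$$\|\nu^{k+1}\|\le\|W_{k+1}\|.\tag{8}$$
For $l>k$, the triangle inequality for $\nu$ and Cauchy–Schwarz give $\|\nu^{l+1}\|\le\|W_{l+1}\|\,\|\nu^l\|$. In the same way,
$$\|\nu^L\|\ge\nu\Big(\frac{g_i-g_o}a,\frac{g_j-g_o}b\Big)\ge\frac\Delta a+\frac\Delta b\ge\frac{2\Delta}{\sqrt{G_k}}.$$
This proves (6).

Summing (b) over the neurons of layer $k+1$ and using (8),
$$\|W_{k+1}\|^2\ge\frac{\|p^{k+1}\|^2}{a^2}+\frac{\|q^{k+1}\|^2}{b^2}+\frac{\langle p^{k+1},q^{k+1}\rangle}{ab}\ge(2-\omega_{k+1})\frac{G_{k+1}}{G_k}.$$
Finally, the matrix $[\hat p,\hat q]$ has squared operator norm $1+\omega_k$, so
$$\frac{G_{k+1}}{G_k}\le\|W_{k+1}\hat p\|\,\|W_{k+1}\hat q\|\le\frac12\big\|W_{k+1}[\hat p,\hat q]\big\|^2\le\frac{1+\omega_k}2\|W_{k+1}\|^2.$$
The last two displays prove (7). $\square$

Let $U=U_{S,m}$ be the open set of networks with $\Delta>0$ and $\omega_l>1/2$ for all triples and all $1\le l<m$. Define $U^{\ge}$ in the same way, with $\omega_l\ge1/2$. A network in $U$ violates DNC1 at every layer $1\le l<m$, since $z_i^l=z_j^l$ would give $\omega_l=-1$.

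**Lemma C.2 (The valley and its rim).** On $U^{\ge}$ we have $P^2\ge2N\Delta^2$. On $U^{\ge}\setminus U$ we have
$$P^2\ge2N\Delta^2\Big(1+\frac1{3N}\Big).$$

*Proof.* Choose $2n$ triples so that each element of $\mathcal C_1$ occurs twice and each element of $\mathcal C_2$ once. Any prescribed triple can be included in such a family.

For one triple, minimizing over $\zeta$ gives
$$\|z_i^1-\zeta\|^2+\|z_j^1-\zeta\|^2+2\|z_o^1-\zeta\|^2\ge\|p^1\|^2+\|q^1\|^2-\tfrac14\|p^1+q^1\|^2\ge\tfrac12(3+\omega_1)G_1 .$$
Summing over the family and using (5),
$$\|W_1\|^2\ge\frac14\sum_{\text{family}}(3+\omega_1)G_1.\tag{9}$$

Apply (6) with $k=m-1$, and (7) with $k=1,\dots,m-2$. For each triple this gives
$$4\Delta^2\le G_1\prod_{l=2}^{m-1}\theta_l\ \prod_{l=2}^L\|W_l\|^2 .$$
Together with (9),
$$P^2\ge\Delta^2\sum_{\text{family}}K,\qquad K=\frac{3+\omega_1}{\theta_2\cdots\theta_{m-1}} .$$
Since $m\ge3$, the factor $\theta_2$ is present, and
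$$K\ge\frac{2(3+\omega_1)}{1+\omega_1}\ge4 .$$
Thus $P^2\ge8n\Delta^2=2N\Delta^2$.

On $U^{\ge}\setminus U$, some triple has $\omega_l=1/2$ for some $l<m$. Include it in the family.

- If $l=1$, the last display gives $K\ge14/3$.
- If $l\ge2$, then $\theta_l\le2/3$, so $K\ge\frac72\cdot\frac32>\frac{14}3$.

Hence $P^2\ge(2N+\frac23)\Delta^2$. $\square$

### C.2 Proof of Theorem 4.1

**Item 1.** For an interpolating network and any hidden layer $l$, the Lipschitz bounds for the layers and (5) give
$$\frac N2=\frac1{2N}\sum_{i,j}\|y_i-y_j\|^2\le\prod_{k>l}\|W_k\|^2\cdot\frac1{2N}\sum_{i,j}\|z_i^l-z_j^l\|^2\le P^2.\tag{10}$$
So $R\ge L(N/2)^{1/L}$.

For attainment, take one first-layer neuron with weights $\frac12$ on $\mathcal C_1$, weights $-\frac12$ on $\mathcal C_2$, and bias $\frac12$. Carry its value $s\in\{0,1\}$ with unit weights and output $e_2+s(e_1-e_2)$. This network has $P^2=\frac N4\cdot2$, and balancing it attains the bound.

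At a minimizer, (10) is an equality. Its first inequality holds term by term, so $y_i=y_j$ forces $z_i^l=z_j^l$.

**Item 2.** Before balancing, the first matrix of $\Theta_{S,m}$ has squared norm $N/2$. Splitting into two neurons, adding them, and the output map each contribute a factor $2$ to $P^2$. This remains true for $m=L-1$, where the last two operations share one matrix. Thus $P^2=4N$ and $R=R_*$. The statement about DNC1 follows from the definition.

All triples have $\omega_l=1$ for $l<m$, so $\Theta_{S,m}\in U$. By Lemma C.2, interpolating networks in the open set $U$ have $P^2\ge4N$, and hence $R\ge R_*$. This is local minimality.

**Item 3.** Both kinds of target lie outside $U$. An interpolating path that leaves $U$ meets $U^{\ge}\setminus U$, where $P^2\ge4N(1+\frac1{3N})$. The bound follows from $R\ge LP^{2/L}$.

For two networks $\Theta_{S,m}$ and $\Theta_{S',m'}$, we may assume $m'\le m$.

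- If $m'<m$, every triple has $\omega_{m'}\le0$ in $\Theta_{S',m'}$.
- If the splits differ, there are $i\in S\cap S'$ and $j\in S'\setminus S$. The corresponding triples have $\omega_1=-1$ in $\Theta_{S',m'}$.

In both cases $\Theta_{S',m'}\notin U_{S,m}$, and the same bound applies. $\square$

### C.3 Proof of Corollary 4.2

Theorem 4.1 bounds the barrier below by
$$R_*\Big(\big(1+\tfrac1{3N}\big)^{1/L}-1\Big)\ge\log\big(1+\tfrac1{3N}\big)\ge\frac1{4N}.$$
Theorem 3.1 bounds it above by $R_*((2N)^{28/L}-1)$. Here $R_*\le e^{1/14}L$, and $e^x-1\le(e-1)x$ for $0\le x\le1$. The claim follows from $28e^{1/14}(e-1)<52$. $\square$

### C.4 Proof of Corollary 4.3

Let $\Omega=\{\mathcal L_\lambda\le\lambda R_*\}$, which contains $\Theta_{S,m}$. On $\Omega$ we have $\|F-Y\|\le1/(7N)$, so $\Delta\ge\sqrt2\,(1-\frac1{7N})$. For $N\ge4$,
$$\Big(1-\frac1{7N}\Big)^2\Big(1+\frac1{3N}\Big)>1 .$$
By Lemma C.2, a point of $\Omega$ in $U^{\ge}\setminus U$ would have $R>R_*$, which is impossible. Therefore $\Omega\cap U=\Omega\cap U^{\ge}$ is closed and nonempty.

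The weights are bounded on this set. The biases can be made bounded by proceeding from the first hidden layer to the last.

- If a neuron's pre-activations are all negative, raise its bias until the largest is zero.
- If they are all positive, lower its bias until the smallest is zero, and compensate in the next bias.

These changes preserve the outputs, the cost and all differences of features. Afterwards, the pre-activations of each neuron have zero in their convex hull. By induction, the features and hidden biases are bounded. So is $b_L$, because $F$ is bounded.

Hence $\mathcal L_\lambda$ attains its minimum on $\Omega\cap U$. Since $U$ is open and $\Omega$ is a sublevel set, this point is a local minimizer. It violates DNC1 at the layers $1\le l<m$. Its value is at least $\lambda L(2N\Delta^2)^{1/L}>\lambda L(N/2)^{1/L}$, so by Theorem 4.1 it is not global. $\square$

### C.5 Proof of Proposition 4.4

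For a matrix $F$, let $\bar F$ be the matrix whose columns all equal the mean column of $F$. Put $r_*=\|Y-\bar Y\|=\sqrt{N/2}$, and note that $\operatorname{Lip}(Y)=1$. Take
$$\mathcal E(F)=\|F-Y\|/r_*,\qquad\lambda=1/L.$$
Let $\Theta_0$ have zero weights and outputs $\bar Y$. Let $\Theta_1$ be an interpolating network of minimal cost, so that $\rho(\Theta_1)=r_*$.

Let $\varphi(s)=1-s+s^{2/L}$, and let $s_*$ maximize $\varphi$ on $[0,1]$. Since $L\ge4$, we have $\varphi(s_*)\ge\varphi(1/4)\ge5/4$. The outputs $\bar Y+s(Y-\bar Y)$ show that $h\le\varphi$ on $[0,1]$. On $[1,r_*]$,
$$h(r)=r^{2/L}\le e^{1/5}<5/4 .$$
The endpoint values are $1$ and $r_*^{2/L}$, so $\mathcal H\le\varphi(s_*)$.

The argument for (10) gives $\|F-\bar F\|\le P\le\rho$ for every network. Since centering is an orthogonal projection, $\mathcal E\ge1-\rho/r_*$.

Every path from $\Theta_0$ to $\Theta_1$ has a point with $\rho=s_*r_*$. At that point,
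$$\mathcal L_\lambda\ge1-s_*+(s_*r_*)^{2/L}=\varphi(s_*)+s_*^{2/L}\big(r_*^{2/L}-1\big).$$
Finally, $s_*^{2/L}\ge\varphi(s_*)-1\ge\varphi(s_*)/5$ and $r_*^{2/L}-1\ge\log(N/2)/L$. Therefore
$$\mathcal M\ge\Big(1+\frac{\log(N/2)}{5L}\Big)\mathcal H .\qquad\square$$
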